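# Costly Circuits, Shared Detours: The Asymptotic Capacity of a Circuit Switch under Sparse, Light Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

A circuit switch pays a delay $\delta$ whenever it changes its matching. With indirect routing, $k$ matchings let a port reach $2^k$ ports instead of $k$. We determine how much of this reach can be aimed at the destinations that have traffic. For $n$ ports, $d=\Theta(\log n)$ flows per port and load $B=\Theta(\delta)$ per port, the worst-case time to deliver a demand is $(1+o(1))W$, where
$$\frac{\delta}{W}=\frac1d+\log_n\!\left(1+n^{-B/W}\right).$$
The first term is the limit on direct routing and the second is the limit on demand-oblivious matchings. Choosing matchings and routes jointly achieves their sum. For each fixed $\epsilon>0$, a randomized polynomial-time algorithm delivers every such demand in time $(1+\epsilon)W$. On a sum of random permutations, with high probability, no schedule achieves $(1-\epsilon)W$. In the same regime, the result extends to finitely many flow sizes and, on random demands, to maximizing throughput in a fixed window.

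## 1. Introduction

Optical circuit switches give data centers a great deal of bandwidth at low cost, but they carry nothing while they reconfigure. A scheduling window therefore holds only a few matchings. If every packet must travel in one hop, a port with $d$ destinations needs $d$ matchings, however little it has to send.

Bojja Venkatakrishnan, Alizadeh and Viswanath [1] observed that forwarding through intermediate ports can double a port's reach with every matching. Their algorithm Eclipse selects matchings for direct traffic, and Eclipse++ then finds multi-hop routes over those matchings. They left open how to choose matchings and routes together, and noted that the gain from indirect routing is hard to quantify.

The difficulty is that reach need not be useful. With $k=0.9\log_2 n$ matchings a port can reach $n^{0.9}$ ports, but a typical set of that size contains none of its few destinations. Each circuit could instead be pointed at a destination, which serves $k$ flows per port. We ask where between $k$ and $2^k$ the truth lies, and how it changes once the bandwidth used by extra hops is counted.

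### 1.1 Our Contributions

We work with $\Theta(\log n)$ flows per port and a load per port comparable to $\delta$. The sparsity experiment on indirect routing in [1] has parameters of this kind: 50 ports, 12 to 54 flows per port, and load $1.25\delta$.

**A capacity law.** We find the worst-case delivery time in this regime up to a factor $1+o(1)$ (Theorem 1). As the load tends to zero, $k=\kappa\log_2 n$ matchings with fixed $\kappa<1$ can serve asymptotically
$$\frac{k}{1-k/\log_2 n}$$
arbitrary destinations per port, and in general no more.

**A joint algorithm.** An algorithm that we call Conjunction attains the bound, within any fixed factor $1+\epsilon$, on every demand in the regime. It runs in expected polynomial time. On sums of random permutations with finitely many flow sizes, it is nearly optimal among all schedules, for both delivery time and throughput (Theorem 2 and Corollary 3).

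**A limit on two-stage designs.** Suppose circuits are only set up between ports that have traffic for one another. On random demands with $\kappa<1$, indirect routing then serves only $(1+o(1))k$ flows per port (Proposition 5). At light load, joint optimization gains a factor that can approach $1/(1-\kappa)$.

All results are unconditional and asymptotic in $n$. A structured demand may have a schedule much shorter than the worst case, and we claim no approximation ratio for such demands.

Section 2 gives the model and earlier work. Section 3 states the capacity results, Section 4 presents the algorithm, and Section 5 compares the law with two baselines. Proofs are in the Appendix.

## 2. System Model

### 2.1 Switch Model

We use the circuit switch of [1]. A *schedule* on $n$ ports is a sequence of configurations $(\alpha_1,P_1),\dots,(\alpha_k,P_k)$, where $P_r$ is a permutation and $\alpha_r\ge0$ is a duration. Its *length* is $\sum_r(\alpha_r+\delta)$.

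In configuration $r$, the *circuit* from $u$ to $P_r(u)$ carries at most $\alpha_r$ units. Buffers are unlimited, and traffic received in one configuration can be forwarded in any later one. Durations and traffic are real-valued.

From now on we choose units so that $\delta=1$. We write $\ell=\log_2 n$, $h$ for the binary entropy function, and $z_+=\max(z,0)$.

### 2.2 Traffic Demand

A *demand* is a list of flows, each with a source, a destination and a size. Its *sparsity* is the largest number of flows leaving or entering a port. Its *load* is the largest total size leaving or entering a port.

A *profile* $(\mathbf c,\mathbf s)$ consists of positive constants $c_1,\dots,c_m$ and $s_1,\dots,s_m$. A demand *fits* the profile if it has sparsity $O(\ell)$ and consists of $m$ classes, where class $i$ has at most $c_in\ell$ flows, each of size at most $s_i/\ell$.

In the *random demand* of a profile, class $i$ is the sum of $\lfloor c_i\ell\rfloor$ independent uniform permutations with flows of size $s_i/\ell$. For $m=2$ this is the simulation model of [1] without its noise term.

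The model section of [1] assumes that nonzero demands are at least $2\delta$. We drop that assumption, as do the indirect routing experiments of [1].

### 2.3 The Scheduling Problem

The scheduler sees the demand and chooses both a schedule and a routing. We consider two objectives:

1. Minimize the length of a schedule that *clears* the demand, that is, delivers all of it.
2. Maximize the *throughput*, the traffic delivered within a given window.

Our impossibility results allow flows to be split arbitrarily.

### 2.4 Related Work

For direct routing, Solstice [2] is a greedy heuristic, Eclipse [1] exploits submodularity, and Schwartz, Singh and Yazdanbod [3] obtain a $(1-1/e-\epsilon)$-approximation for general inputs. Gupta, Curran and Zhan [4] schedule multi-hop traffic in general circuit networks. Amir et al. [5] determine the throughput–latency tradeoff of oblivious schedules. Static demand-aware topologies are studied in [6, 7].

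The closest work in our model is by Lindermayr, Pruhs, Richa and Wilson [8]. They find the worst-case clearing time with indirect routing, up to constant factors, as a function of $n$ and the load. At bounded load it is $\Theta(\log n)$. Their bounds do not involve sparsity.

Our converse adapts the counting argument that Aggarwal and Vitter [9] used for permuting data in external memory, a problem introduced by Floyd [10]. That argument already gives the order $\min(d,\log n)$. Our main contribution is that the count can be met, including its leading constant and under bandwidth constraints, by an efficient algorithm.

The construction borrows three ideas. The density condition on our gadgets is the one for almost covering a random graph with copies of a fixed graph [11]. Covering the flows in small random portions follows Rödl [12]. Chaining groups of ports, starting from one group that is given up, is reminiscent of spatial coupling [13].

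## 3. Capacity of Indirect Routing

### 3.1 Intuition

Naming the destination of a random flow takes $\ell$ bits. A schedule and its routes determine the destinations of the delivered flows, so they must contain that much information.

Each matching holds about $\ell$ bits per port. A route that moves in a fraction $\beta$ of $k$ configurations holds about $kh(\beta)$ bits. The matchings must supply the remaining $\ell-kh(\beta)$ bits for each flow. A larger $\beta$ saves matchings, but it makes each one last longer.

Writing $k=\kappa\ell$ suggests the following clearing time, in units of $\ell$:
$$\tau(\mathbf c,\mathbf s)=\min\Big\{\kappa\Big(1+\sum_i\beta_ic_is_i\Big)\ :\ \kappa\ge0,\ \ \beta_i\in[0,\tfrac12],\ \ \sum_ic_i\big(1-\kappa h(\beta_i)\big)_+\le\kappa\Big\}.\tag{1}$$
We also use this definition when some $c_i$ are zero.

### 3.2 Main Results

**Theorem 1.** *Fix $c,B,\epsilon>0$. Let $d=\lfloor c\ell\rfloor$, and let $W$ be the unique positive solution of*
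$$\frac1W=\frac1d+\log_n\!\left(1+n^{-B/W}\right).\tag{2}$$

*(a) For large $n$, a randomized algorithm with expected polynomial running time clears every demand of sparsity at most $d$ and load at most $B$ in time $(1+\epsilon)W$.*

*(b) With probability $1-o(1)$, the sum of $d$ independent uniform permutations with flows of size $B/d$ cannot be cleared in time $(1-\epsilon)W$.*

Part (a) allows arbitrary flow sizes. The theorem follows from a finer statement that takes the sizes into account.

**Theorem 2.** *Fix a profile and $\epsilon>0$, and let $\tau=\tau(\mathbf c,\mathbf s)$.*

*(a) For large $n$, Conjunction clears every demand that fits the profile in time $(\tau+\epsilon)\ell$. Its expected running time is polynomial.*

*(b) With probability $1-o(1)$, the random demand cannot be cleared in time $(\tau-\epsilon)\ell$.*

For the throughput objective, define
$$V(\omega)=\max\Big\{\sum_ix_is_i\ :\ 0\le x_i\le c_i,\ \ \tau(\mathbf x,\mathbf s)\le\omega\Big\}.$$

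**Corollary 3.** *Fix a profile and $\omega,\epsilon>0$. On the random demand with window $\omega\ell$, throughput $(V(\omega)-\epsilon)n$ is achievable in expected polynomial time for large $n$. With probability $1-o(1)$, no schedule achieves $(V(\omega)+\epsilon)n$.*

If durations are ignored, no restriction on sparsity is needed. Let $K(n,d)$ be the least $k$ such that every demand of sparsity at most $d$ can be cleared with $k$ configurations.

**Corollary 4.** *For every sequence $d=d(n)\ge1$,*
$$K(n,d)=(1+o(1))\,\frac{d\log_2n}{d+\log_2n}.$$

Call a circuit *requested* if it joins the source of some flow to that flow's destination. These are the only circuits that are of use to direct routing.

**Proposition 5.** *Fix a profile and $\kappa<1$. With probability $1-o(1)$ the random demand has the following property. Every schedule with $k\le\kappa\ell$ configurations that sends traffic only over requested circuits serves, even partially, at most $n(k+O(\log\ell))$ flows.*

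For comparison, take one class and a window $\omega\ell$ with $\omega<1$. As $s_1\to0$, the number of flows per port served in Corollary 3 approaches $\min\{c_1,\omega/(1-\omega)\}\,\ell$. Requested circuits serve at most $(\omega+o(1))\ell$.

## 4. Joint Scheduling and Routing

### 4.1 Intuition

Suppose a well-mixing sequence of matchings is available. A flow can walk forward from its source until some chosen time, and backward from its destination to shortly after that time. This gives it about $n^\gamma$ pairs $(u,v)$, with $\gamma\approx\kappa h(\beta)$, such that any connection from $u$ to $v$ would complete its route.

These pairs form a graph of degree about $n^\gamma$. A random graph of that degree contains many small subgraphs with nearly $1/(1-\gamma)$ edges per vertex. We serve such a subgraph by connecting its vertices to a common hub. This costs one circuit per vertex and completes one route per edge, which is the rate allowed by (1).

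The walks need circuits too, and (1) leaves none to spare. So each circuit does two jobs. We split the ports into groups and choose hubs at random. The circuits built to complete routes in one group then form the well-mixing network for the next batch of flows.

### 4.2 Two Tools

We use König's theorem throughout: a bipartite multigraph of maximum degree $D$ can be split efficiently into $D$ matchings, which are perfect if it is $D$-regular. For a vertex set $S$, let $e(S)$ count the edges inside $S$.

**Lemma 6 (pattern).** *For $0<\theta<\theta'<1$ there is a bipartite graph $F$ with $a$ vertices, $b$ edges and no isolated vertex such that $a/b\le\theta'$ and*
$$\theta\,e(S)\le|S|-1\quad\text{for every nonempty vertex set }S.\tag{3}$$

**Lemma 7 (regularization).** *Take $N$ flows with sparsity $O(\ell)$ and sizes $O(1/\ell)$, a set of $M=\Theta(n)$ ports, and a constant integer $b\ge1$. After adding dummy flows, one can give each flow a start port and an end port in the set so that:*

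- *Every port in the set is the start of exactly $J$ flows and the end of exactly $J$ flows, where $b$ divides $J$ and $J\le N/M+O(\sqrt\ell)$.*
- *Any subset of the real flows can be moved from sources to starts, or from ends to destinations, in time $O(\sqrt\ell)$.*

### 4.3 Algorithm

**Constants.** Fix the profile and $\epsilon$, and make the following choices in order.

- **(C1)** Choose $\kappa>0$ and $\beta_i\in(0,\frac12]$ with
$$\kappa h(\beta_i)<1,\qquad\sum_ic_i(1-\kappa h(\beta_i))<\kappa,\qquad\kappa\Big(1+\sum_i\beta_ic_is_i\Big)\le\tau+\frac\epsilon2.$$
To obtain them, take a minimizer of (1) and increase $\kappa$ slightly. Raise any zero $\beta_i$ slightly. Lower any $\beta_i$ with $\kappa h(\beta_i)\ge1$ until $\kappa h(\beta_i)$ is just below $1$.
- **(C2)** Choose $\theta_i<1$ slightly above $1-\kappa h(\beta_i)$, and patterns $F_i$ from Lemma 6 with $\theta=\theta_i$, so that $\sum_ic_ia_i/b_i<\kappa$.
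- **(C3)** Choose an integer $R$ so that $\gamma_i:=(1-1/R)\kappa h(\beta_i)>1-\theta_i$ for all $i$.
- **(C4)** Choose a small $\xi>0$ with $(1+\xi)\sum_ic_ia_i/b_i<\kappa$, and put $Q=\lceil\xi^{-2}\rceil$.

**Layout.** Form groups $0,\dots,Q$ of $M=\lfloor n/(Q+1)\rfloor$ ports each. The schedule has $k=\lceil\kappa\ell\rceil$ main configurations, called *rounds*. Each round permutes every group within itself. Auxiliary configurations are inserted around the rounds. Put
$$t_i=\frac{c_i\ell}{Rb_i},\qquad D_i=\lceil(1+\xi)t_i\rceil.$$

For each class $i$, reserve $R$ intervals of rounds, called *blocks*, with all blocks disjoint. A block of class $i$ consists of $a_i$ *stages* of $D_i$ consecutive rounds. There is one stage for each vertex of $F_i$, with the left vertices first. The blocks fit by (C4), and each has at most $k/R$ rounds. The remaining rounds form a final stage. Cut the stages into $O(\sqrt\ell)$ *segments* in total, each of at most $g=\lceil\sqrt\ell\rceil$ rounds.

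Within one group, a stage of $D$ rounds is given by a $D$-regular directed multigraph, split into $D$ permutations. A *random stage* matches the $MD$ outgoing slots to the $MD$ incoming slots uniformly at random.

A port is *bad* for a stage if, ignoring directions, it is within distance $g$ of a cycle of length at most $2g$. Loops and parallel arcs count as cycles. A stage is *clean* if it has at most $2^{\ell^{2/3}}$ bad ports.

> **Algorithm 1: Conjunction**
>
> 1. Fill all stages of group $0$, and the final stage of every group, with clean random stages.
> 2. For $q=1,\dots,Q$, and for each block $I$ in turn, run Pass$(q,I)$.
> 3. If more than $6\xi n\ell\sum_ic_i$ flows remain unassigned, start again.
> 4. Apply Lemma 7 to the remaining flows, with $M=n$ and $b=1$. Send them from starts to ends using $J$ further matchings.

**Pass$(q,I)$.** The pass serves flows of the class that owns $I$, and we omit the class index. Its flows walk in group $q-1$ and use hubs in group $q$.

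*Step 1: flows.* If fewer than $\xi cn\ell$ flows of the class are unassigned, the pass is *inactive*: it selects nothing and goes to Step 5. Otherwise apply Lemma 7 to these flows and group $q-1$. Split the $J$-regular start–end multigraph into $J$ perfect matchings, and give $J/b$ of them to each edge $j$ of $F$.

*Step 2: candidates.* Draw fresh independent uniform permutations of group $q-1$, called *shuffles*. Insert one before round $1$ and one after each segment outside $I$.

Let $k'=k-|I|$. A *word* is a set of exactly $\lfloor\beta k'\rfloor$ rounds outside $I$, and $\Lambda$ denotes the number of words. Traffic following a word $w$ takes every shuffle of this pass, moves in the rounds of $w$, and waits in the other rounds outside $I$. This defines a permutation $A_w$ for the time before $I$ and a permutation $Z_w$ for the time after $I$.

A *candidate* for edge $j$ is a pair $(f,w)$, where $f$ is a flow given to $j$ and $w$ is a word. Its *tail* is $A_w(\mathrm{start}\,f)$ and its *head* is $Z_w^{-1}(\mathrm{end}\,f)$. The candidates for $j$ form a regular bipartite multigraph between tails and heads, of degree $\Delta=\Lambda J/b$. Put $p=\Delta/M$.

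*Step 3: gadgets.* For each edge $j$, draw independent uniform bijections $\varphi_j,\psi_j$ from group $q-1$ to group $q$. A *gadget* consists of a port $z_x$ of group $q$ for each vertex $x$ of $F$, and one candidate for each edge of $F$. For each edge $j=xy$, with $x$ on the left, its candidate must satisfy
$$\varphi_j(\text{tail})=z_x,\qquad\psi_j(\text{head})=z_y.$$

*Step 4: selection.* Sample each gadget independently with probability $\rho=t/(M^{a-1}p^b)$.

A *resource* is the set $U$ of all candidates for one edge $j$ that have a given tail, have a given head, or use a given circuit in a given round or shuffle. It is *overloaded* if more than $(1+\xi)t|U|/\Delta$ sampled gadgets have their $j$-th candidate in $U$.

Discard every sampled gadget that has a candidate in an overloaded resource. Assign each real flow that occurs in a surviving gadget to one such gadget.

*Step 5: circuits.* For each vertex $x$, each port of group $q$ is $z_x$ in at most $D$ surviving gadgets. Add dummy tuples $(z_x)_x$ until there are $MD$ tuples and each of these counts equals $D$.

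Assign the tuples to *hubs* in group $q$ uniformly at random, $D$ per port. The stage of a left vertex $x$ consists of the circuits $z_x\to\text{hub}$. The stage of a right vertex $y$ consists of the circuits $\text{hub}\to z_y$. Redraw the hubs until all these stages are clean.

**Routes.** Consider a flow assigned through the candidate $(f,w)$ for edge $j=xy$. It travels
$$\text{source}\to\text{start}\xrightarrow{A_w}\text{tail}\xrightarrow{\varphi_j}z_x\to\text{hub}\to z_y\xrightarrow{\psi_j^{-1}}\text{head}\xrightarrow{Z_w}\text{end}\to\text{destination}.$$
The maps $\varphi_j$ and $\psi_j^{-1}$ are auxiliary configurations just before and just after $I$. Every configuration lasts as long as its busiest circuit requires.

#### 4.3.1 Complexity

The number of passes is constant. By (C1), $\Lambda\le M$ for large $n$. A pass can therefore list its gadgets by examining $(M\Delta)^b=n^{O(b)}$ tuples of candidates. Each redraw or restart succeeds with probability at least $1/2$. The expected running time is polynomial, with an exponent that depends on $\epsilon$ and the profile.

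#### 4.3.2 Performance Guarantee

Step 4 enforces the bandwidth limits. The substance of the analysis is that a pass nevertheless fills nearly all of its block with distinct flows.

**Lemma 8.** *For large $n$, conditional on any outcome of the earlier passes, an active pass assigns at most $(1+\xi)bMt$ flows, and at least $(1-\xi)bMt$ flows in expectation.*

## 5. Evaluation

We compare (2) with two baselines on the random demand with one class. The values below are asymptotic and come from the formulas, not from simulation.

*Direct routing* takes time $(c+o(1))\ell$.

*Oblivious matchings* are chosen independently of the demand, although durations and routes may depend on it. They need time at least $(\tau_0-o(1))\ell$, where $1/\tau_0=\log_2(1+2^{-B/\tau_0})$; see Appendix A.2.

Times are in units of $\delta\log_2n$.

| $c$ | $B$ | Direct | Oblivious (lower bound) | Joint optimum |
|---|---|---|---|---|
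| 1/2 | $\to0$ | 0.50 | 1.00 | 0.33 |
| 1 | $\to0$ | 1.00 | 1.00 | 0.50 |
| 2 | $\to0$ | 2.00 | 1.00 | 0.67 |
| 1/2 | 1 | 0.50 | 1.44 | 0.44 |
| 1 | 1 | 1.00 | 1.44 | 0.69 |
| 2 | 1 | 2.00 | 1.44 | 0.94 |

The differences in throughput can be much larger. Take a window of $0.9\ell$, sparsity $9\ell$ and load tending to zero. The joint optimum delivers a fraction of the traffic tending to $1$. Requested circuits deliver one tenth, with or without indirect routing. Oblivious matchings deliver a vanishing fraction, since each port reaches at most $n^{0.9}$ ports.

## 6. Final Remarks

For logarithmic sparsity and load comparable to the reconfiguration delay, counting information gives the exact asymptotic limit of a circuit switch. The limit can be approached in polynomial time, using circuits between ports that have nothing to send to each other.

Conjunction is not a practical scheduler. Its lower-order terms are large, and its exponent grows as $\epsilon$ shrinks. It would be useful to know how much of the gain a near-linear-time algorithm can recover with a few hundred ports. The effect of bounded buffers is also open.

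## Appendix A. Converse – Proofs

### A.1 A Counting Lemma

Put $\bar h(\beta)=h(\min(\beta,\frac12))$. Given $k\ge1$ permutations, let $j_f$ be the fewest hops in which flow $f$ can reach its destination. Define
$$g_f=\big(\ell-k\bar h(j_f/k)\big)_+,$$
with $g_f=0$ if the destination is unreachable.

**Lemma 9.** *For a sum of $d$ independent uniform permutations, with probability at least $1-2^{-n}$, every sequence of $k\ge1$ permutations satisfies*
$$\sum_fg_f\le nk\ell+nd\log_2\big(e(k+2)\big)+n+k.\tag{4}$$

*Proof.* Fix the sequence. Suppose first that all destinations are independent and uniform. At most $\sum_{i\le j}\binom ki\le2^{k\bar h(j/k)}$ ports are within $j$ hops of a source. Hence
$$\mathbb E\,2^{g_f}\le1+\sum_{j=0}^k\Pr(j_f=j)\,n\,2^{-k\bar h(j/k)}\le k+2.$$

Since $1/n!\le e^n/n^n$, every outcome is at most $e^{nd}$ times as likely under $d$ random permutations as under independent destinations. So in the permutation model,
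$$\mathbb E\,2^{\sum_fg_f}\le(e(k+2))^{nd}.$$
By Markov's inequality, (4) fails with probability at most $2^{-nk\ell-n-k}$. Sum over the at most $2^{nk\ell}$ sequences and over $k\ge1$. ∎

### A.2 Proof of Theorem 2(b) and the Upper Bound in Corollary 3

Assume (4). Consider a schedule of length at most $\omega\ell$, with $k=\kappa\ell$ configurations, and any routing. Let $x_in\ell$ be the number of delivered flows of class $i$, counted fractionally. Let $\beta_ik$ be their average number of hops.

The circuits carry a total of at least $nk\sum_i\beta_ix_is_i$, and can carry at most $n\sum_r\alpha_r$. Therefore
$$\kappa\Big(1+\sum_i\beta_ix_is_i\Big)\le\omega.\tag{5}$$

The function $G(\beta)=(1-\kappa\bar h(\beta))_+$ is convex and nonincreasing. Any route of $f$ with $\beta k$ hops has $G(\beta)\le g_f/\ell$. Jensen's inequality within each class, followed by (4), gives
$$\sum_ix_i\big(1-\kappa\bar h(\beta_i)\big)_+\le\frac1{n\ell^2}\sum_fg_f\le\kappa+o(1).\tag{6}$$

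Replacing $\beta_i$ by $\min(\beta_i,\frac12)$ preserves (5) and (6). The parameters range over a compact set. Along any sequence of such schedules with $n\to\infty$, every limit point $\mathbf x$ therefore satisfies $\tau(\mathbf x,\mathbf s)\le\omega$.

The throughput is $n\sum_ix_is_i$, so it is at most $(V(\omega)+o(1))n$. If the demand is cleared, then $\mathbf x\to\mathbf c$, so $\omega\ge\tau(\mathbf c,\mathbf s)$. ∎

For oblivious matchings, the union bound over sequences is unnecessary. The term $nk\ell$ then disappears from (4), and the right side of (6) becomes $o(1)$. For one class this gives $\omega\ge\min_\beta(1+\beta B)/h(\beta)$, which equals $\tau_0$ by identity (10) below.

### A.3 Proof of Proposition 5

Let $d=O(\ell)$ be the number of permutations in the demand. Describe the circuits in use by naming, for each configuration and each port, at most one flow leaving that port. There are at most $(d+1)^{nk}$ descriptions, and each names at most $nk$ flows.

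Fix a description and take independent uniform destinations. Reveal the destinations of the named flows. Every port now reaches at most $2^k$ ports. Each unnamed flow is thus reachable with probability at most $n^{-(1-\kappa)}$, independently.

Return to permutations as in Lemma 9. The probability that some description reaches $u$ unnamed flows is at most
$$(d+1)^{nk}(2e)^{nd}\,n^{-(1-\kappa)u}.$$
This is at most $2^{-n}$ when $u$ is a large enough constant times $n\log\ell$. Finally, sum over $k\le\kappa\ell$. ∎

## Appendix B. Algorithm – Proofs

### B.1 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Regular graphs of every degree at least $3$ and arbitrarily large girth exist [14]. Taking the bipartite double cover preserves the degree and does not reduce the girth. Start from such a bipartite graph, with degree at least $2/\theta'$ and girth greater than $L$.

Let $F$ be a minimal nonempty subgraph with at least $1/\theta'$ edges per vertex. By minimality, $F$ has no isolated vertex, and $e(S)\le|S|/\theta'+1$ for every $S$.

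If $|S|\le L$, then $S$ spans a forest and (3) holds. If $|S|>L$, then
$$\theta e(S)\le(\theta/\theta')|S|+1\le|S|-1,$$
provided that $L\ge2/(1-\theta/\theta')$. ∎

*Proof of Lemma 7.* Put $v=b\lceil\sqrt\ell\rceil$. Divide the flows of each source into bundles of $v$ flows, with at most one smaller bundle. There are at most $N/v+n$ bundles.

Place at most $u=\lceil(N/v+n)/M\rceil$ bundles at each of the $M$ ports. This defines the starts. Bundle by destination in the same way to define the ends. Put $J=uv$, and pair the vacant starts with the vacant ends to make dummy flows.

In either transfer, every port sends and receives $O(\sqrt\ell)$ bundles, each of size $O(1)$. König's theorem gives the time bound. ∎

### B.2 Few Candidates Coincide

*A random stage is clean with probability $1-o(1)$.* Let $D=O(\ell)$ be its degree. To specify a cycle of length $r\le2g$, choose its ports, the directions of its arcs, and the slots of its arcs. The expected number of such cycles is at most
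$$\frac{M^r\,2^r\,D^{2r}}{(MD-r)^r}\le(4D)^r.$$
At most $r(2D+1)^g$ ports are within distance $g$ of each cycle. The expected number of bad ports is thus $2^{O(\sqrt\ell\log\ell)}$, and Markov's inequality applies.

Each stage built in Step 5, taken alone, is distributed as a random stage. A block has constantly many stages, so one draw of the hubs succeeds with probability $1-o(1)$.

Now fix an active pass and condition on the earlier passes. All stages of group $q-1$ are fixed and clean. For a set $U$ of candidates for one edge, let $\operatorname{par}(U)$ count the ordered pairs in $U$ with the same tail and the same head, including identical pairs. Let $C_j$ be the set of all candidates for edge $j$. Put $\nu=2^{\ell^{3/4}}=n^{o(1)}$.

**Lemma 10.** *With probability $1-o(1)$ over the shuffles, $\operatorname{par}(C_j)\le\nu M\Delta$ for every $j$.*

*Proof.* A start–end matching $\pi$ and a word $w$ give the bijection $Z_w^{-1}\pi A_w^{-1}$ from tails to heads. This map is a sequence of $O(\sqrt\ell)$ steps, each preceded by its own inverse shuffle. A step is either a segment traversed backward or the map $\pi$.

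Fix $(\pi,w)$ and $(\pi',w')$ with $w\ne w'$, and follow both maps from the same tail. If they reach the same head, one of two events occurs.

1. *They enter some step at different ports and leave it at the same port.* The preceding shuffle makes the entry ports a uniform pair of distinct ports. Both versions of the step are bijections. So this event has probability at most $1/(M-1)$ per step.

2. *They enter and leave every step together.* Consider a segment in which $w$ and $w'$ differ. The two walks through it have the same endpoints but different sets of arcs. The symmetric difference of these sets is nonempty and has even degrees, so it contains a cycle of length at most $2g$. The entry port is therefore bad. The preceding shuffle makes that port uniform, so this event has probability at most $2^{\ell^{2/3}}/M$.

Sum over tails, matchings and words. Pairs with $w=w'$ contribute at most $MJ^2\Lambda$. Hence
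$$\mathbb E\operatorname{par}(C_j)\le MJ^2\Lambda+J^2\Lambda^2\big(O(\sqrt\ell)+2^{\ell^{2/3}}\big).$$
Since $\Lambda\le M$ and $J=O(\ell)$, this is $o(\nu M\Delta)$. Markov's inequality finishes the proof. ∎

### B.3 Gadgets Are Evenly Spread

Fix shuffles that satisfy Lemma 10. Since $k'\ge(1-1/R)k$, we have $\Lambda\ge n^{\gamma-o(1)}$. By (C3) there is a constant $\eta\in(0,1)$ with $\nu/p\le M^{(1-\eta)\theta}$ for large $n$. Then (3) gives
$$(\nu/p)^{e(S)}\le M^{(1-\eta)(|S|-1)}\quad\text{for every nonempty }S\subseteq V(F).\tag{7}$$
Taking $S=V(F)$ shows that $M^{a-1}p^b\ge M^\eta$, so $\rho\le1$.

For $U\subseteq C_j$, let $X(U)$ be $\rho$ times the number of gadgets whose $j$-th candidate lies in $U$. Put $m(U)=t|U|/\Delta$.

**Lemma 11.** *Let $\mathcal U$ be a family of at least $M$ disjoint subsets of $C_j$, all of the same size $\Omega(\Delta/\ell)$, fixed before Step 3. Then*
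$$\frac1{|\mathcal U|}\sum_{U\in\mathcal U}\mathbb E\Big(\frac{X(U)}{m(U)}-1\Big)^2\le n^{-\eta+o(1)}.$$

*Proof.* For an edge $j'$, let $G_{j'}(u,v)$ count its candidates whose tail and head are mapped to $u$ and $v$ by $\varphi_{j'}$ and $\psi_{j'}$. These arrays are independent for different edges. Regularity and Lemma 10 give
$$\mathbb E\,G_{j'}(u,v)=p,\qquad\mathbb E\,G_{j'}(u,v)^2\le\nu p.$$
For $(u,v)\ne(u',v')$ we also have
$$\mathbb E\,G_{j'}(u,v)G_{j'}(u',v')\le\frac{\Delta^2}{(M-1)^2}.$$
Indeed, if both coordinates differ, at most $(M\Delta)^2$ pairs of candidates each contribute $1/(M(M-1))^2$. If one coordinate agrees, at most $M\Delta^2$ pairs each contribute $1/(M^2(M-1))$.

Write $j=xy$ and condition on $\varphi_j$ and $\psi_j$. Let $Y(\zeta)$ count the gadgets whose $j$-th candidate is $\zeta$. The candidate fixes $z_x$ and $z_y$. So $Y(\zeta)$ is a sum, over the other $a-2$ ports, of a product of $b-1$ array entries. Its mean is $\mu=M^{a-2}p^{b-1}$. Consequently
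$$\mathbb EX(U)=\rho\mu|U|=m(U).$$

For two candidates $\zeta,\zeta'$, let $S_0\subseteq\{x,y\}$ record which of their endpoints agree. Expand $Y(\zeta)Y(\zeta')$ over pairs of port assignments $z,z'$, grouped by the set $S$ of vertices at which they agree. There are at most $M^{2(a-2)-|S\setminus S_0|}$ pairs for each $S$. Therefore
$$\mathbb E\,Y(\zeta)Y(\zeta')\le\big(1+O(1/M)\big)\,\mu^2\sum_{S:\ S\cap\{x,y\}=S_0}M^{-|S\setminus S_0|}(\nu/p)^{e'(S)},\tag{8}$$
where $e'(S)$ counts the edges other than $j$ inside $S$. The sum has constantly many terms.

- If $|S_0|\le1$, the term $S=S_0$ equals $1$. Every other term has $|S\setminus S_0|\ge\max(1,|S|-1)$, so it is at most $M^{-\eta}$ by (7).
- If $|S_0|=2$, then $e'(S)=e(S)-1$. By (7), every term is at most $M^{2-|S|}M^{(1-\eta)(|S|-1)}p\le\Delta M^{-\eta}$.

Summing (8) over $\zeta,\zeta'\in U$ yields
$$\mathbb E\Big(\frac{X(U)}{m(U)}-1\Big)^2\le O(M^{-\eta})\Big(1+\frac{\Delta\operatorname{par}(U)}{|U|^2}\Big).$$
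By disjointness and Lemma 10, the average of $\operatorname{par}(U)$ over $\mathcal U$ is at most $\nu\Delta$. Since $|U|=\Omega(\Delta/\ell)$, the lemma follows. ∎

### B.4 Proof of Lemma 8

At most $(1+\xi)t$ surviving gadgets have any given tail at a given edge. So at most $(1+\xi)Mt$ gadgets survive, and each contains $b$ flows. This proves the upper bound.

For the lower bound, we may assume the conclusion of Lemma 10, at the cost of a factor $1-o(1)$.

*Few gadgets are discarded.* For each edge, the resources fall into $O(\ell)$ families: one for tails, one for heads, one for each shuffle, and one for each round outside $I$. Each family has $M$ disjoint members.

Every word moves the flows by permutations. A resource therefore has size $\Delta$, except that a circuit in a round has size $\Delta\lfloor\beta k'\rfloor/k'$. Lemma 11 applies to each family, and $m(U)=\Theta(\ell)$.

Let $N(U)$ count the sampled gadgets that use $U$. Given Step 3, it is binomial with mean $X(U)$. We bound the conditional expectation of $N(U)\mathbf 1\{U\text{ is overloaded}\}$ in two cases.

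- If $X(U)\le(1+\xi/2)m(U)$, Chernoff's bound gives an overload probability of $n^{-\Omega(1)}$. By Cauchy–Schwarz, the expectation is also $n^{-\Omega(1)}$.
- Otherwise the expectation is at most $X(U)$, which is $O(\ell)\,(X(U)/m(U)-1)^2$ in this case.

Sum over resources and apply Lemma 11. The expected number of discarded gadgets is $n^{1-\Omega(1)}$.

*Few flows are sampled twice.* The candidates of one flow form a set of size $\Lambda=\Delta b/J$. Lemma 11 applies to these sets, with
$$m(U)=\lambda:=\frac{bt}{J}.$$
We have $\lambda=\Omega(1)$ because $J=O(\ell)$. The pass is active, so $MJ\ge\xi cn\ell$, and hence
$$\lambda\le\frac{M}{R\,\xi n}\le\xi.$$

Given Step 3, a flow occurs in a sampled gadget with probability at least $1-e^{-X(U)}$. By Lemma 11, the expected number of distinct sampled flows is at least
$$MJ\big(1-e^{-\lambda}-o(1)\big)\ge\big(1-\xi/2-o(1)\big)\,bMt.$$
There are only $O(n\sqrt\ell)$ dummy flows, whereas $bMt=\Theta(n\ell)$. Subtracting the dummies and the flows of discarded gadgets leaves at least $(1-\xi)bMt$. ∎

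### B.5 Proof of Theorem 2(a)

*Remaining flows.* Class $i$ has $QR$ passes. Put $u_i=b_iMt_i=c_i\ell M/R$. For large $n$,
$$(1-\xi)c_in\ell\le QRu_i\le c_in\ell.$$
Define the *shortfall* of an active pass as $(1+\xi)u_i$ minus the number of flows it assigns. An inactive pass has shortfall zero. By Lemma 8, each shortfall is nonnegative and has expectation at most $2\xi u_i$.

If some pass of the class is inactive, fewer than $\xi c_in\ell$ of its flows remain. If all are active, at most $\xi c_in\ell$ flows plus the sum of the shortfalls remain. The expected number remaining is thus at most $3\xi c_in\ell$.

By Markov's inequality, line 3 of Algorithm 1 restarts with probability at most $1/2$. Once line 4 is reached, it takes time at most $6\xi\ell\sum_ic_i+O(\sqrt\ell)$.

*Rounds.* A circuit of group $q$ carries at most $\max_ib_i$ flows to or from a hub. Their total size is $O(1/\ell)$.

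It also carries the walking flows of the passes $(q+1,I)$. For class $i$ there are $R$ such passes, each with $b_i$ edges. Step 4 allows at most $(1+\xi)\beta_it_i$ flows for each pass and edge, or $(1+\xi)\beta_ic_i\ell$ flows in all. Every round therefore has duration at most
$$(1+\xi)\sum_i\beta_ic_is_i+O(1/\ell).$$

*Auxiliary configurations.* A pass uses $O(\sqrt\ell)$ shuffles and the $2b$ maps $\varphi_j,\psi_j^{-1}$. By Step 4, each of their circuits carries $O(\ell)$ flows, so each of these configurations has duration $O(1)$. The transfers of Lemma 7 take time $O(\sqrt\ell)$. There are constantly many passes, so the total is $O(\sqrt\ell)$.

The length of the schedule, divided by $\ell$, is at most
$$\kappa\Big(1+(1+\xi)\sum_i\beta_ic_is_i\Big)+6\xi\sum_ic_i+o(1).$$
By (C1), this is at most $\tau+\epsilon$ when $\xi$ is small enough and $n$ is large. ∎

## Appendix C. Consequences – Proofs

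### C.1 Proof of Theorem 1

For one class with $c_1=c$ and $c_1s_1=B$, the constraint in (1) is $\kappa\ge c/(1+ch(\beta))$. The value of (1) is then
$$\tau_1(c,B)=\min_{0\le\beta\le1/2}\frac{c(1+\beta B)}{1+ch(\beta)}.\tag{9}$$
This function is continuous and nondecreasing in both arguments.

Equation (9) says that $\max_\beta\{h(\beta)-\beta B/\tau_1\}=1/\tau_1-1/c$. For $z\ge0$,
$$\max_{0\le\beta\le1/2}\{h(\beta)-z\beta\}=\log_2(1+2^{-z}),\tag{10}$$
with the maximum at $\beta=1/(1+2^z)$. Hence
$$\frac1{\tau_1}=\frac1c+\log_2\big(1+2^{-B/\tau_1}\big).$$
The solution is unique because $u-\log_2(1+2^{-Bu})$ is strictly increasing in $u$. Thus $W=\ell\,\tau_1(d/\ell,B)=(\tau_1(c,B)+o(1))\ell$. Part (b) follows from Theorem 2(b), since $B/d\ge B/(c\ell)$.

For part (a), fix a large integer $L$ and prepare the demand as follows.

1. Cut each flow into as few pieces of size at most $L/\ell$ as possible. This adds at most $B\ell/L$ flows per port.
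2. Round the sizes up to multiples of $1/(L\ell)$. This gives $L^2$ classes.
3. Let $c_i$ be the number of flows in class $i$, divided by $n\ell$ and rounded up to a positive multiple of $L^{-4}$.

The demand now fits one of finitely many profiles, and that profile satisfies
$$\sum_ic_i\le c+O(1/L),\qquad\sum_ic_is_i\le B+O(1/L).$$
Using a common $\beta$ for all classes in (1) gives $\tau(\mathbf c,\mathbf s)\le\tau_1(\sum_ic_i,\sum_ic_is_i)$. Part (a) follows from Theorem 2(a) and the continuity of $\tau_1$. ∎

### C.2 Proof of Corollary 3

The upper bound was proved in Appendix A.2. For achievability, let $\mathbf x$ attain $V(\omega)$. We may assume $\mathbf x\ne0$.

Multiply $\mathbf x$ by a constant slightly below $1$. The constraint in (1) becomes strict at the old minimizer, so $\kappa$ can be reduced. The new vector $\mathbf x'$ therefore has $\tau(\mathbf x',\mathbf s)<\omega$. Keep $\lfloor x_i'\ell\rfloor$ perfect matchings from class $i$, and apply Theorem 2(a) to them. ∎

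### C.3 Proof of Corollary 4

Direct routing gives $K\le d$. Cyclic shifts by powers of two give $K\le\lceil\ell\rceil$.

For the lower bound, take a demand satisfying Lemma 9. If $k\le\lceil\ell\rceil$ configurations clear it, then $g_f\ge\ell-k$ for every flow. So (4) gives $d(\ell-k)\le k\ell+O(d\log\ell)$, that is,
$$k\ge(1-o(1))\frac{d\ell}{d+\ell}.$$

For the upper bound, it suffices to consider subsequences on which $d/\ell$ converges in $[0,\infty]$. If the limit is $0$ or $\infty$, the two elementary bounds suffice. Otherwise call the limit $c$.

The number of configurations needed does not depend on the flow sizes, so we may scale the load down to any constant $B>0$. Apply Theorem 1(a) with a sparsity constant slightly above $c$. A schedule has no more configurations than its length, and $\tau_1(c,B)\to c/(1+c)$ as $B\to0$. This gives the claimed bound. ∎
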